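# A Short Proof of the Fat Text Theorem for Automatic Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain, Luo and Stephan proved that an automatic class is explanatorily learnable from fat texts by an automatic learner iff it satisfies Angluin's tell-tale condition. Their learner uses the given indexing, and its memory is bounded by the longest datum seen. We give a simpler proof of this theorem, in which the memory is updated by one rule that does not depend on the conjecture. The iterative version of the theorem follows by filtering the text. The same rule also yields the partial learnability of all automatic classes.

*Key words:* Inductive Inference, Automatic Structures, Fat Text

## 1. Introduction

In Gold's model of inductive inference [7], a learner reads the words of an unknown language one by one, and its conjectures have to settle on a correct description of that language. Angluin [1] showed that a class can be learnt only if each of its languages has a *tell-tale set*, a finite subset contained in no properly smaller language of the class. We are concerned with classes whose membership relation is recognised by a finite automaton, and with learners whose update function is recognised in the same way. Such learners forget data. One can compensate for this by giving them a *fat text* [11], which repeats every word of the language infinitely often.

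Jain, Luo and Stephan introduced this setting and proved that, on fat texts, the tell-tale condition is the only obstacle to automatic learning [9, Theorem 28 and Corollary 30]. Case, Jain, Seah and Stephan [5] applied the result to linear time learners. Hölzl, Jain, Schlicht, Seidel and Stephan [8] extended the characterisation to other kinds of repetitive text. For a finite class, it suffices to run through the languages with subsets listed before supersets; see Flammarion, Pabbaraju, Papazov, Stouras and Svensson [6] for a space-efficient version. Automatic classes need not admit such a list, as the learnable chain of the languages $\{0^m : m\ge n\}$ shows.

The learner of [9] stores an initial segment of a language $L_\alpha$ and uses the same index $\alpha$ as its conjecture. It therefore has to collect data and stabilise its conjecture by a single mechanism. This takes four update cases, a consistency bit and a function computing tell-tale cut-off words. The verification uses four invariants, a four-part claim and a concluding convergence argument.

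We separate the two tasks. The memory is updated by one rule, under which every word of the target is eventually stored for good (Claim 8). The conjecture is the least index of a minimal language containing the stored set, and it converges even if that set changes forever (Claim 9). These two observations prove the theorem (Theorem 7), and the learner never computes a tell-tale set or a cut-off word. In Section 4 we obtain the iterative version by running the same learner on a filtered text (Theorem 11 and Corollary 12), and we treat partial learning (Theorem 13).

The learnability results are due to [9]. So is the idea of storing an initial segment and cutting it back when a missing word arrives, and Claim 8 is a simpler form of the induction in [9, Claims 29 and 36]. Conjecturing a minimal consistent language goes back to Angluin [1, 2], and the necessity of tell-tale sets is the usual locking argument [1, 3]. Our contribution is the separation of memory from conjecture, together with the filter. The only result used without proof is the closure of automatic relations under first-order definitions.

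## 2. Preliminaries

Languages are subsets of $\Sigma^*$ for a finite alphabet $\Sigma$, and $\varepsilon$ is the empty word. Words, including indices, are compared in the length-lexicographic order $\le$, so each has only finitely many predecessors. We write $L[x]=\{z\in L: z\le x\}$. The symbol $\subset$ denotes proper inclusion, and "almost all" means all but finitely many.

**Definition 1 (Khoussainov and Nerode [10]; Jain, Luo and Stephan [9]).** The *convolution* $\mathrm{conv}(x_1,\dots,x_k)$ is obtained by writing the words $x_1,\dots,x_k$ on parallel tracks and padding the shorter ones at the end with a new symbol. A relation is *automatic* iff the convolutions of its tuples form a regular set, and a function is automatic iff its graph is. An indexed class $\mathcal L=\{L_\alpha:\alpha\in I\}$ is *automatic* iff $I$ is regular and the relation $\{(\alpha,x):\alpha\in I,\ x\in L_\alpha\}$ is automatic.

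The order $\le$ is automatic. We disregard the trivial case $I=\emptyset$.

**Fact 2 (Blumensath and Grädel [4]; Khoussainov and Nerode [10]).** *A first-order formula over automatic relations defines an automatic relation. An automaton for it can be computed from the formula and the given automata.*

The next fact is a standard application of pumping.

**Fact 3.** *Let $R$ be an automatic relation such that each $u$ has only finitely many $v$ with $R(u,v)$. Then there is a constant $c$ such that $R(u,v)$ implies $|v|\le |u|+c$.*

**Proof.** Let $c$ be the number of states of an automaton for $R$. If $R(u,v)$ and $|v|>|u|+c$, then the accepting run repeats a state after the end of $u$. Pumping this loop gives infinitely many $v'$ with $R(u,v')$. ∎

A *text* for $L$ is an infinite sequence of words and pause symbols $\Box$ in which the words occurring are exactly those of $L$. It is *fat* iff each word of $L$ occurs infinitely often.

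**Definition 4 ([9]).** An *automatic learner* is an automatic function which maps a conjecture, a memory word and a datum to a new conjecture and a new memory word. A conjecture is either an index of an automatic class, called the *hypothesis space*, or the symbol ?. The initial conjecture is ? and the initial memory is $\varepsilon$.

(a) The learner is *word-size bounded* iff there is a constant $c$ such that, after any finite input whose words have length at most $\ell$, conjecture and memory have length at most $\ell+c$.

(b) The learner is *iterative* iff it uses no memory besides its conjecture.

**Definition 5 (Gold [7]; Osherson, Stob and Weinstein [11]).** A learner **Ex**-*learns* $\mathcal L$ from fat texts iff, on every fat text for every $L\in\mathcal L$, almost all its conjectures equal one index of $L$. It **Part**-*learns* $\mathcal L$ from fat texts iff, on every such text, exactly one index is conjectured infinitely often, and this is an index of $L$.

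The prefixes **AutoWord** and **AutoIt** require the learner to be automatic and, respectively, word-size bounded or iterative. A hypothesis space is *class preserving* iff its languages are exactly those of $\mathcal L$.

**Definition 6 (Angluin [1]).** A language $L\in\mathcal L$ is *minimal over* $D$ iff $D\subseteq L$ and no $L'\in\mathcal L$ satisfies $D\subseteq L'\subset L$. If moreover $D$ is finite, then $D$ is a *tell-tale set* of $L$. The class satisfies *Angluin's tell-tale condition* iff each of its languages has a tell-tale set.

## 3. Explanatory Learning from Fat Text

The following is Theorem 28 of [9].

**Theorem 7.** *An automatic class $\mathcal L=\{L_\alpha:\alpha\in I\}$ is **AutoWordEx**-learnable from fat texts, with the given indexing as hypothesis space, iff it satisfies Angluin's tell-tale condition.*

**Proof.** ($\Leftarrow$) The *segments of* a language $L$ are $\emptyset$ and the sets $L[x]$. By a *segment* we mean a segment of some member of $\mathcal L$. For a segment $D$ and a datum $y$, let

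$$
D*y=\begin{cases}
D[y]\cup\{y\}, & \text{if } y\in\Sigma^*-D \text{ and } D[y]\cup\{y\}\text{ is a segment};\\
D, & \text{otherwise.}
\end{cases}
$$

For any set $D$, let $h(D)$ be the least $\alpha\in I$ such that $L_\alpha$ is minimal over $D$, and let $h(D)={?}$ if there is none.

The learner $\mathbf Q$ stores a segment $D$, initially empty. On datum $y$, it stores $D*y$ and conjectures $h(D*y)$.

Say that sets $D_0,D_1,\dots$ *approximate* $K$ iff all of them are subsets of $K$ and each word of $K$ belongs to almost all of them.

**Claim 8.** *Let $K$ be a member of $\mathcal L$ or a segment. On a fat text for $K$, the sets stored by $\mathbf Q$ approximate $K$.*

*Proof of Claim.* Only words from the text are ever stored. Let $x\in K$ and assume inductively that, from some time on, the stored set contains all the finitely many words of $K$ below $x$. At the next occurrence of $x$, the set $D[x]\cup\{x\}$ is the segment $K[x]$, so $x$ is inserted unless it is already present. It is never removed afterwards, since its removal requires a datum $y<x$ outside the stored set. This proves the claim.

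**Claim 9.** *If $D_0,D_1,\dots$ approximate $L\in\mathcal L$, then $h(D_n)$ converges to the least index $\alpha$ of $L$.*

*Proof of Claim.* Almost all $D_n$ contain a fixed tell-tale set of $L$, so $L$ is minimal over almost all $D_n$. Consider any of the finitely many indices $\beta<\alpha$. If $L\subset L_\beta$, then $L_\beta$ is minimal over no $D_n$. Otherwise there is a word in $L-L_\beta$, and it belongs to almost all $D_n$. Hence $h(D_n)=\alpha$ for almost all $n$. This proves the claim.

By the two claims, $\mathbf Q$ **Ex**-learns $\mathcal L$ from fat texts. It remains to write its memory as a word.

Code $\emptyset$ by $\varepsilon$. Code a non-empty segment $D$ by $\mathrm{conv}(\alpha,x,1)$, where $x=\max D$ and $\alpha$ is least with $L_\alpha[x]=D$; the last track only keeps the code non-empty. The set of codes and the relation "$z$ belongs to the segment coded by $\mu$" are first-order definable from the indexing and $\le$. The definitions of $*$ and $h$ quantify only over words, indices and segments, so they are first-order in terms of codes. Thus $\mathbf Q$ is automatic by Fact 2. (On memory words which are not codes, let it change nothing.)

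Now relate each word $x$ to the words $\mathrm{conv}(h(D),\mathrm{code}(D))$, where $D$ ranges over the finitely many non-empty segments with maximum $x$. This relation is automatic, so by Fact 3 these words have length at most $|x|+c$. On any input, the stored set is either empty, in which case conjecture and memory have bounded length, or its maximum is a word already read. Hence $\mathbf Q$ is word-size bounded.

($\Rightarrow$) Suppose that some learner **Ex**-learns $\mathcal L$ from fat texts and that $L\in\mathcal L$ has no tell-tale set. We build a text in stages. At stage $n$, first append all words of $L$ of length at most $n$. The words listed so far form a finite subset of $L$, so they lie in some $L'\in\mathcal L$ with $L'\subset L$. Appending a whole fat text for $L'$ would produce a fat text for $L'$. We can therefore append a non-empty finite part of one, after which the learner conjectures an index of $L'$. This ends stage $n$. The result is a fat text for $L$ on which the learner is wrong infinitely often, a contradiction. ∎

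**Remark 10.** Claim 9 also yields the recursive learner of [9, Theorem 9], which works on arbitrary texts. Let $D$ be the set of all words read. Conjecture $\alpha=h(D)$ if this is an index and, as in [9], every $L_\beta\supseteq D$ with $\beta<\alpha$ contains $L_\alpha$. Otherwise conjecture ?. The proof of Claim 9 shows that the extra test is eventually always passed.

This learner is recursive by Fact 2. It is set-driven and consistent, that is, its output depends only on $D$ and a conjectured language contains $D$. It is also conservative, that is, it keeps $\alpha$ while the data stay within $L_\alpha$. Indeed, if $D\subseteq D'\subseteq L_\alpha$, then $L_\alpha$ is minimal over $D'$, and every $L_\beta\supseteq D'$ with $\beta<\alpha$ properly contains $L_\alpha$.

## 4. Iterative and Partial Learning from Fat Text

An iterative learner has to carry its memory in its conjecture, so the memory must converge too. To achieve this, we hide from $\mathbf Q$ all words above a bound, and raise the bound only when a datum contradicts the conjecture.

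**Theorem 11.** *If $\mathcal L$ satisfies Angluin's tell-tale condition, then the learner in Theorem 7 can be chosen so that its memory converges on every fat text for a member of $\mathcal L$.*

**Proof.** Write $L_?=\emptyset$. Besides $D$, the learner stores a word $b$, initially $\varepsilon$. On a word $y$, it performs two steps in order.

- If $y\notin L_{h(D)}$, it replaces $b$ by $\max\{b,y\}$.
- If $y\le b$, it replaces $D$ by $D*y$.

A pause leaves the memory unchanged. After each datum, the learner conjectures $h(D)$. With memory $\mathrm{conv}(\mathrm{code}(D),b)$ it is automatic, and it is word-size bounded because $b$ is $\varepsilon$ or a word already read. Its segments and conjectures are those of $\mathbf Q$ on the *filtered text*, in which the words rejected in the second step are replaced by pauses.

Consider a fat text for $L\in\mathcal L$. If $b$ grew without bound, the filtered text would be a fat text for $L$. The conjectures would then eventually be correct, and $b$ would stop growing. So $b$ reaches a final value, and for this value the filtered text is a fat text for the finite segment $K=L[b]$. By Claim 8, the stored set is eventually always $K$. Thus the memory converges.

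Every word of $L-K$ exceeds $b$ and keeps occurring without raising $b$, so $L-K\subseteq L_{h(K)}$. If $h(K)$ were ?, this would give $K=L$, whereas $L$ is minimal over itself. Hence $h(K)$ is an index and $K\subseteq L\subseteq L_{h(K)}$. By minimality, $L_{h(K)}=L$. ∎

This gives Corollary 30 of [9].

**Corollary 12.** *If an automatic class satisfies Angluin's tell-tale condition, then it is **AutoItEx**-learnable from fat texts with a class preserving hypothesis space.*

**Proof.** Use the memory $(D,b)$ above as the conjecture, reading the initial ? as $(\emptyset,\varepsilon)$. Let it denote $L_{h(D)}$, or a fixed member of $\mathcal L$ when $h(D)={?}$. This hypothesis space is automatic by Fact 2 and contains only members of $\mathcal L$. By Theorem 11, every member of $\mathcal L$ is learnt, and so occurs in it. ∎

Claim 8 does not use the tell-tale condition. It therefore also gives Theorem 35 of [9], with essentially the conjectures used there.

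**Theorem 13.** *All automatic classes are **AutoWordPart**-learnable from fat texts.*

**Proof.** Update the memory as $\mathbf Q$ does. If $D*y=D\in\mathcal L$, conjecture the least index of $D$. Otherwise conjecture the least $\beta$ such that $D*y$ is a segment of $L_\beta$. Each stored segment admits at most two conjectures, so Facts 2 and 3 show as before that the learner is automatic and word-size bounded.

Let $D_0,D_1,\dots$ be the sets stored on a fat text for $L\in\mathcal L$, and let $\alpha$ be the least index of $L$. If $L$ is finite, then $D_n=L$ for almost all $n$ by Claim 8, and the conjectures converge to $\alpha$. So let $L$ be infinite.

Whenever $\beta$ is conjectured, it is the least index of $L_\beta$ and the stored set is a segment of $L_\beta$. If $L_\beta\ne L$, choose $x\in L$ with $L_\beta[x]\neq L[x]$. Almost all $D_n$ contain $x$ and satisfy $D_n[x]=L[x]$, so they are not segments of $L_\beta$. Thus only $\alpha$ can be conjectured infinitely often.

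For $x\in L$, let $n$ be least with $L[x]\subseteq D_n$. The update producing $D_n$ inserted some $y\le x$ and discarded all words above $y$. Hence $D_n=L[x]\ne D_{n-1}$, and the conjecture at time $n$ is at most $\alpha$. Different $x$ give different $n$. So one of the finitely many indices up to $\alpha$ is conjectured infinitely often, and it must be $\alpha$. ∎

## 5. Conclusion

Learning by minimal languages tolerates forgetting, provided that each word of the target is eventually remembered for good. On fat texts, a single automatic update rule provides this within word-size memory, and the theorem of Jain, Luo and Stephan follows. Automaticity is used only to implement the rule and the conjectures and to bound their length. The argument relies on the repetition of data, and it does not address the memory questions for ordinary texts in [9, Open Problem 19].

## References

[1] Dana Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.

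[2] Dana Angluin. Finding patterns common to a set of strings. *Journal of Computer and System Sciences*, 21:46–62, 1980.

[3] Lenore Blum and Manuel Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[4] Achim Blumensath and Erich Grädel. Automatic structures. *15th Annual IEEE Symposium on Logic in Computer Science* (LICS), pages 51–62, 2000.

[5] John Case, Sanjay Jain, Samuel Seah and Frank Stephan. Automatic functions, linear time and learning. *Logical Methods in Computer Science*, 9(3), 2013. arXiv:1306.3726.

[6] Nicolas Flammarion, Chirag Pabbaraju, Hristo Papazov, Miltiadis Stouras and Ola Svensson. Space-efficient language generation in the limit. arXiv:2606.25777, 2026.

[7] E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[8] Rupert Hölzl, Sanjay Jain, Philipp Schlicht, Karen Seidel and Frank Stephan. Automatic learning from repetitive texts. *28th International Conference on Algorithmic Learning Theory* (ALT), PMLR 76:129–150, 2017.

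[9] Sanjay Jain, Qinglong Luo and Frank Stephan. Learnability of automatic classes. *Journal of Computer and System Sciences*, 78:1910–1927, 2012.

[10] Bakhadyr Khoussainov and Anil Nerode. Automatic presentations of structures. *Logic and Computational Complexity* (LCC 1994), Springer LNCS 960:367–392, 1995.

[11] Daniel Osherson, Michael Stob and Scott Weinstein. *Systems That Learn: An Introduction to Learning Theory for Cognitive and Computer Scientists.* MIT Press, 1986.
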